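# Exact Semidefinite Robust Counterparts for All Efficiently Computable Rational-Valued Concave Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Brown (2009) showed that a distortion risk measure on $N$ equally likely scenarios induces a polyhedral uncertainty set with a robust counterpart of size $O(N^2)$. They reach unequal rational probabilities by replicating scenarios, at a cost that can be exponential in the length of the input. We determine when semidefinite optimization avoids this cost. Suppose that the concave distortion takes rational values on the probability grid, and that their numerators over a common denominator are computed by a Boolean circuit of size $s$. No smoothness is assumed. We construct exact formulations of the uncertainty set and of the robust counterpart: semidefinite ones of size polynomial in $N$ and $s$, and linear ones of size $N^{O(1)}s^{O(\log s)}$. Conversely, a small semidefinite formulation for one particular distribution yields a small circuit. For these risk measures, worst-case semidefinite extension complexity and circuit complexity are therefore polynomially equivalent, up to a polynomial in the bit length. It also follows that every concave real-valued distortion computable in polynomial time has an $\epsilon$-accurate semidefinite counterpart of size polynomial in the input length and $\log(1/\epsilon)$. Whether linear formulations of polynomial size always exist remains open.

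*Subject classifications:* robust optimization; distortion risk measures; extended formulations; circuit complexity.

## 1. Introduction

Robust optimization replaces an uncertain constraint $\tilde{\mathbf a}'\mathbf x\ge b$ with

$$\mathbf a'\mathbf x\ge b\qquad\forall\,\mathbf a\in\mathcal U. \tag{1}$$

A good uncertainty set $\mathcal U$ should express the preferences of the decision maker, and it should allow (1) to be rewritten as a small conic system. Bertsimas and Brown (2009) met both requirements for distortion risk measures on equally likely scenarios. Their sets, the *permutohulls*, may have $N!$ vertices, yet (1) needs only $O(N^2)$ linear constraints.

For probabilities $w_i/W$ they propose repeating scenario $i$ exactly $w_i$ times, and they point out that this enlarges the robust problem (their Remark 4.1). Even with the $O(W\log W)$ formulation of Goemans (2015), the result is exponential in the number of digits of $W$. Compact formulations are known for particular distortions. These include conditional value-at-risk (Rockafellar and Uryasev 2000) and distortions with few linear pieces (Ogryczak and Śliwiński 2009). Closely related polytopes have compact formulations in queueing (Bertsimas et al. 1994) and auction design (Alaei et al. 2012). General distortions are handled by cutting planes or piecewise-linear approximation; see, e.g., Jin et al. (2025).

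Which risk preferences, then, have a small exact robust counterpart? A natural necessary condition is that the risk can be evaluated efficiently. For general polytopes, such a condition is far from sufficient: linear optimization over perfect matchings is easy, but every linear formulation is exponentially large (Rothvoss 2017). We show that for concave distortions it is sufficient. Our main results are these.

1. Let the probabilities be multiples of $1/W$, and let the distortion, rescaled to take integer values on this grid, be computed by a circuit of size $s$. Then $\mathcal U$ and (1) have exact semidefinite formulations of size $(Ns)^{O(1)}$, which can be written down in polynomial time. They also have exact linear formulations of size $N^{O(1)}s^{O(\log s)}$ (Theorem 4.1).

2. Conversely, consider the distribution whose weights are essentially $1,2,4,\ldots$. Any semidefinite formulation of its generating set, even one with real coefficients, gives a circuit of size polynomial in the formulation size and the bit length (Theorem 5.1). The first result thus covers every rational-valued concave distortion that it could cover.

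3. Every concave real-valued distortion that is computable in polynomial time can be handled to accuracy $\epsilon$ by a semidefinite formulation of size polynomial in $N$, $\log W$, and $\log(1/\epsilon)$ (Corollary 5.2). Polylogarithmic dependence on accuracy is familiar for the Lorentz cone (Ben-Tal and Nemirovski 2001). Here it requires neither symmetry nor smoothness.

Linear programs have long been known to simulate circuits on integral inputs (see Yannakakis 1991). The difficulty is that on fractional inputs the error can double at each gate. The closest work that we know concerns the matrix of Hamming distances between the zeros and the ones of a Boolean function. For functions with small *formulas*, this matrix minus one has small nonnegative rank (Hrubeš 2012, Göös et al. 2018). For *circuits*, Hrubeš (2020) obtains a small rank when the subtracted constant is allowed to be tiny. Our Theorem 3.1 treats circuits with a constant close to one.

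Several ideas in the proof are borrowed. Re-encoding a computation at every step, to stop errors from multiplying, is used by Kalai et al. (2014) against no-signaling provers. Our semidefinite encoding combines the codes of Tanner (1981) and Sipser and Spielman (1996) with expander walks (Ajtai et al. 1987). Sum-of-squares proofs of distance for such codes appear in Jeronimo et al. (2023). Hashing by a small prime follows Fredman et al. (1984), and the converse adapts the rounding arguments of Rothvoss (2013) and Briët et al. (2015). Hashing leaves an error in the formulation. We remove it exactly, by applying the same inexact argument to a family of auxiliary distortions.

Section 2 collects background. Section 3 treats circuits, and §4 constructs the formulations. Section 5 gives the converse and other consequences, and §6 concludes.

**Notation.** We write $[N]=\{1,\ldots,N\}$ and $q(S)=\sum_{i\in S}q_i$. For a statement $A$, its indicator is $[A]$. The symbol $\mathbb E_r$ denotes a finite uniform average. Circuits have fan-in two, and their size counts inputs, gates, and outputs.

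## 2. Background from Risk Theory and Extended Formulations

### 2.1. Distortion Risk Measures

A *concave distortion* is a concave nondecreasing function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Given scenario probabilities $\mathbf p$, it defines the risk of a reward $X\in\mathbb R^N$ by

$$\mu_g(X)=\max_{\mathbf q\in\mathcal Q}(-\mathbf q'X),\qquad 
\mathcal Q=\{\mathbf q:\ q([N])=1,\ \ q(S)\le g(p(S))\ \ \forall S\subseteq[N]\}.$$

Let $\tilde{\mathbf a}$ take the columns of $\mathbf A$ as its values. Then $\mu_g(\tilde{\mathbf a}'\mathbf x-b)\le0$ is equivalent to (1) with $\mathcal U=\mathbf A\mathcal Q$ (Bertsimas and Brown 2009). Unless stated otherwise, we work in the following setting.

**Assumption 2.1.** *We have $p_i=w_i/W$, where the $w_i$ are positive integers with sum $W$. Moreover, $g(t/W)=G(t)/G(W)$, where $G:\{0,\ldots,W\}\to\mathbb Z$ is concave and nondecreasing and $G(0)=0<G(W)$.*

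Extend $G$ by linear interpolation, by $G(t)=tG(1)$ for $t<0$, and by $G(t)=G(W)$ for $t>W$. The extension is concave.

Given a permutation $\sigma$, place intervals $I_1,\ldots,I_N$ of lengths $w_1,\ldots,w_N$ end to end on $[0,W]$, in the order $\sigma$. Their $N+1$ endpoints are the *breakpoints* of $\sigma$. For a function $F$, let $q_i^F(\sigma)$ be its increment over $I_i$. The greedy theorem of Edmonds (1970) gives

$$G(W)\,\mathcal Q=\operatorname{conv}\{\mathbf q^G(\sigma):\sigma\text{ a permutation}\}. \tag{2}$$

### 2.2. Formulations and Certificates

**Definition 2.1.** A *linear formulation of size $m$* represents a set as an affine image of an affine section of $\mathbb R^m_+$. A *semidefinite formulation of size $m$* uses the cone of positive semidefinite $m\times m$ matrices instead.

We build formulations by the linearization methods of Sherali and Adams (1990) and Lasserre (2001).

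**Definition 2.2.** A *system* on a finite set $\Sigma$ is a list of *variables*, each standing for a nonnegative function on $\Sigma$, together with a list of *identities*. An identity is a rational polynomial in the variables that vanishes on $\Sigma$. The *length* of a system is its encoding length.

For polynomials $P$ and $P'$, we write $P\succeq P'$ if $P-P'$ is a sum of polynomial multiples of identities and

- in the *linear mode*, nonnegative multiples of monomials;
- in the *semidefinite mode*, monomials multiplied by squares of polynomials.

Every summand must have degree at most a fixed absolute constant. We call such a sum a *certificate*.

Certificates can be added without raising the degree, and multiplying two of them adds their degrees. Our proofs nest only a bounded number of multiplications, so one degree bound serves throughout. Equalities between polynomials are understood modulo the identities. A signed quantity is a difference of two variables. We *record* a valid inequality by adding a slack variable and an identity.

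A *register* is a function $Y$ on $\Sigma$ with a specified finite range. It contributes the variables $[Y=v]$, with identities saying that they sum to one and that distinct ones have product zero. A relation among a bounded number of registers is recorded by setting the product of indicators to zero for each forbidden tuple of values.

We will often use the following *local principle*. If an inequality involves a bounded number of registers and holds for all tuples allowed by their recorded relations, then it has a certificate. To see this, multiply by $\sum_v[Y=v]$ for each register involved, and expand.

**Lemma 2.1.** *Suppose that the permutations are covered by sets $\Sigma_\pi$. Suppose that each carries a system with the variables $q_i^G$ and the identity $q^G([N])=G(W)$, in which*

$$G(w(S))-q^G(S)\succeq0\qquad\forall S\subseteq[N]. \tag{3}$$

*Then $\mathcal Q$ and the set $\{(X,\beta):\mu_g(X)\le\beta\}$ have formulations in the corresponding mode. These can be constructed in time polynomial in the total length of the systems.*

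**Proof.** For each $\pi$, take a linear functional $L_\pi$ on the polynomials of bounded degree. Require it to vanish on multiples of identities and to be nonnegative on the other summands allowed by Definition 2.2. These are polynomially many linear constraints or, in the semidefinite mode, linear matrix inequalities of polynomial order. Impose

$$\sum_\pi L_\pi(1)=1,\qquad G(W)q_i=\sum_\pi L_\pi(q_i^G).$$

Evaluation at a permutation, with the other functionals set to zero, is feasible. By (2), the projection on $\mathbf q$ contains $\mathcal Q$. By (3), it is contained in $\mathcal Q$.

Next, $\mu_g(X)\le\beta$ holds if and only if $\beta G(W)+X'\mathbf q^G\succeq0$ in every system. Sufficiency follows by evaluation and (2), and necessity from Farkas' lemma and (3). The existence of these certificates is an explicit linear or semidefinite condition on $(X,\beta)$. □

The systems must not depend on $S$, but the certificates may depend on $S$ in any way.

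## 3. Circuits and Fingerprints

Let $U=(U_1,\ldots,U_n)$ be bit registers, and let $u\in\{0,1\}^n$ be a fixed string. Write
$$\delta(U,u)=\sum_i[U_i\ne u_i].$$
We seek one small system that certifies, for every $u$, that a circuit can distinguish $U$ from $u$ only when $\delta(U,u)$ is positive.

### 3.1. Fingerprints with Certified Error

**Lemma 3.1.** *For $n\ge2$ and $0<\eta<1$, there is a family of maps $h_r$ on $\{0,1\}^n$, each with $(n/\eta)^{O(1)}$ values and a circuit of size $(n/\eta)^{O(1)}$, with the following property. Any system containing $U$ can be enlarged to contain the registers $h_r(U)$, so that for every $u$ the polynomial*
$$\chi(U,u)=\mathbb E_r[h_r(U)=h_r(u)]$$
*satisfies*

$$1-\chi\preceq\delta,\qquad \chi\,\delta\preceq\eta(1-\chi). \tag{4}$$

*The enlargement can be constructed in time $(n/\eta)^{O(1)}$ in the semidefinite mode, and in time $(n/\eta)^{O(\log n)}$ in the linear mode.*

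**Proof.** Every new register below has the form $H(U)=\sum_iU_ic_i$, with values in an abelian group of polynomial order. Include its partial sums as registers. A partial sum can differ from its value at $u$ only if the previous partial sum or the new bit does. The local principle, summed over $i$, gives

$$[H(U)\ne H(u)]\preceq\delta. \tag{5}$$

This proves the first part of (4). We prove the second part separately in each mode.

*Linear mode.* Pad with zeros so that $n=2^\nu$, and index the bits by $i\in\{0,1\}^\nu$. Take the least prime $m\ge2n^2\nu/\eta$. For $r\in\mathbb F_m^\nu$, put $H_0(i)=U_i$ and

$$H_t(r_{\le t};i_{>t})=H_{t-1}(r_{<t};0,i_{>t})+r_tH_{t-1}(r_{<t};1,i_{>t}),\qquad h_r=H_\nu(r).$$

Fix $i$. Let $A_t$ indicate that $H_t(r_{\le t};i_{>t})$ differs from its value at $u$. Adding inequalities that involve three registers each, we get

$$A_0(1-A_\nu)\preceq\sum_{t=1}^\nu A_{t-1}(1-A_t).$$

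For fixed $r_{<t}$, the average of $A_{t-1}(1-A_t)$ over $r_t$ is a function of the two registers on the right of the recursion. A nonzero affine function of $r_t$ has at most one root. Hence, using (5),

$$\mathbb E_{r_t}A_{t-1}(1-A_t)\preceq A_{t-1}/m\preceq\delta/m.$$

Averaging over $r$ and summing over $i$ gives $\chi\delta\preceq(n\nu/m)\delta$. In particular,

$$\delta=\chi\delta+(1-\chi)\delta\preceq\delta/2+n(1-\chi).$$

Thus $\delta\preceq2n(1-\chi)$, and (4) follows.

*Semidefinite mode.* We use two standard objects, for a suitable large constant $d$. The first is a binary linear code of length $d$, dimension at least $2d/3$, and distance at least $d/20$. It exists by the Gilbert–Varshamov bound. The second is a simple $d$-regular graph on a vertex set $V$, with $n\le|V|=O(n)$, whose normalized adjacency matrix $M$ has norm at most $\lambda=1/100$ on vectors of mean zero. Such graphs can be built in polynomial time (Lubotzky et al. 1988).

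Consider the binary labelings of the edges in which the labels at each vertex form a codeword. They make up a linear space of dimension at least $d|V|/2-d|V|/3\ge n$. By Gaussian elimination, we can encode $U$ linearly as such a labeling, with each $U_i$ appearing on its own edge.

Introduce a register for the codeword at each vertex. Record that adjacent codewords agree on their common edge, and that the designated edges carry the bits $U_i$. For every walk with at most $k$ vertices, introduce a register that lists the codewords along it. The maps $h_r$ are these lists for the walks with exactly $k$ vertices. We will take $k=O(\log(n/\eta))$, so the number of walks and the ranges are polynomial.

Let $Y_v$ indicate that the codeword at $v$ differs from its value at $u$. We use bars for averages over $V$, and we normalize inner products in the same way. If $Y_v=1$, at least $d/20$ edges at $v$ have changed labels. A changed label on $vv'$ forces $Y_vY_{v'}=1$. Therefore

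$$\bar Y/20\preceq\langle Y,MY\rangle\preceq\bar Y^2+\lambda\|Y\|^2=\bar Y^2+\lambda\bar Y,$$

where the second step is a positive semidefinite quadratic form in $Y$. With $\kappa=1/25$, this says

$$\bar Y(1-\bar Y)\preceq(1-\kappa)\bar Y. \tag{6}$$

Let $f_t(v)$ be the average, over walks with $t$ vertices starting at $v$, of the indicator that the walk's register agrees with its value at $u$. Put $f_0=1$. Each $f_t(v)$ has degree at most one, and
$$f_{t+1}(v)=(1-Y_v)(Mf_t)(v).$$
Write $Mf_t=\bar f_t+M(f_t-\bar f_t)$, and apply $(x+y)^2\preceq(1+\kappa)x^2+(1+1/\kappa)y^2$. This gives

$$\|f_{t+1}\|^2\preceq(1+\kappa)(1-\bar Y)\bar f_t^{\,2}+26\lambda^2\|f_t-\bar f_t\|^2.$$

Multiply by $\bar Y$ and use (6). Since $26\lambda^2\le1-\kappa^2$, we obtain

$$\bar Y\|f_{t+1}\|^2\preceq(1-\kappa^2)\bar Y\|f_t\|^2.$$

Iterating only adds scalar multiples of certificates. With $\zeta=(1-\kappa^2)^{k/2}$, we conclude that $\bar Y\|f_k\|^2\preceq\zeta^2\bar Y$. Because $\chi=\bar f_k\preceq\zeta/2+\|f_k\|^2/(2\zeta)$, it follows that $\chi\bar Y\preceq\zeta\bar Y$.

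Finally, $\delta\preceq d|V|\bar Y$. Also $\bar Y\preceq1-\chi$, since the first vertex of a walk is uniform. Hence $\chi\delta\preceq d|V|\zeta(1-\chi)$. Choose $k$ so that $d|V|\zeta\le\eta$. □

### 3.2. Passing Through a Circuit

**Theorem 3.1.** *Let $T$ be a circuit of size $s$ with one output, and let $0<\epsilon\le1$. Any system containing its input bits $U$ can be enlarged to contain $T(U)$, so that*

$$[T(U)\ne T(u)]\preceq(1+\epsilon)\,\delta(U,u)\qquad\forall u.$$

*The enlargement takes time $(s/\epsilon)^{O(1)}$ in the semidefinite mode and $(s/\epsilon)^{O(\log s)}$ in the linear mode.*

**Proof.** Number the wires in order of evaluation, with the $n$ inputs first. Make each wire a register and record the gate relations. Let $U^t$ consist of the first $t$ wire values, padded with zeros to length $s$, and define $u^t$ likewise.

Apply Lemma 3.1 to each $U^t$ with $\eta=\epsilon/(6s)$. Write $\chi_t$ and $\delta_t$ for the resulting polynomials at $u^t$. A gate can differ only if one of its inputs differs, so $\delta_{t+1}\preceq2\delta_t$. By (4),

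$$
\begin{aligned}
1-\chi_{t+1}&\preceq(1-\chi_t)+\chi_t(1-\chi_{t+1})\\
&\preceq(1-\chi_t)+2\chi_t\delta_t\\
&\preceq(1+2\eta)(1-\chi_t).
\end{aligned}
$$

These certificates have bounded degree, and chaining them does not raise it. At the input, $1-\chi_n\preceq\delta(U,u)$. At the output,

$$[T(U)\ne T(u)]\preceq(1-\chi_s)+\chi_s\delta_s\preceq(1+\eta)(1-\chi_s).$$

The total factor is at most $(1+2\eta)^{s+1}\le1+\epsilon$. □

**Corollary 3.1.** *Let $\chi$ be the polynomial of Lemma 3.1 with parameter $\eta/2$. After the enlargement of Theorem 3.1 with $\epsilon=1$,*

$$\chi(U,u)\,[T(U)\ne T(u)]\preceq\eta\,(1-\chi(U,u))\qquad\forall u.$$

**Proof.** The left side is $\preceq2\chi\delta$. Apply (4). □

The maps $h_r$ in this corollary are chosen before $T$. We may therefore use circuits $T$ that themselves evaluate some $h_r$.

**Remark 3.1.** Evaluating the certificates of Theorem 3.1 factors the matrix $(\delta(x,y)-1+\epsilon)$, indexed by $x\in T^{-1}(0)$ and $y\in T^{-1}(1)$. Its positive semidefinite rank is thus $(s/\epsilon)^{O(1)}$, and its nonnegative rank is $(s/\epsilon)^{O(\log s)}$.

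## 4. Distortion Risk Measures and Compact Formulations

Let $G$ be computed by a circuit of size $s$. We will certify (3) by following the point $w(S)$ down a tree of intervals. At each level, a fingerprint compares the interval containing $w(S)$ with an interval near a breakpoint of $\sigma$. This proves (3) up to an error, which we then remove. The argument is the same in both modes.

### 4.1. Cells, Tables, and Auxiliary Distortions

Let $J$ be the least integer with $4^J>W$, so that $J=O(s)$. Set

$$\eta=\frac1{170(J+1)}.$$

For $0\le j\le J$, the *cells of level $j$* are the intervals $C=[u4^j,(u+1)4^j]$ with *index* $0\le u<4^{J-j}$. The cell of level $J$ is the *root*. A cell of positive level has children $C^0,\ldots,C^3$, from left to right. We write $3C$ and $5C$ for the concentric dilates of $C$.

For a concave piecewise-linear $F$, let $\operatorname{osc}_F(I)$ be the difference between its largest and smallest slopes on an interval $I$. The *weight* $\omega(C)$ of a cell of level $j$ is the least element of $\{0,1,2,4,8,\ldots\}$ that is at least $4^j\operatorname{osc}_G(3C)$. There are $O(s)$ possible weights, and no child is heavier than its parent.

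Regard indices as strings of $2J$ bits, and take the maps $h_r$ from Corollary 3.1. The *signature* $\operatorname{sig}_r(C)$ consists of $\omega(C)$, the last base-four digit of the index, and the value of $h_r$ on the index.

Call a cell $C$ *listed* for $\sigma$ if $5C$ contains a breakpoint. Each level has at most $K=6(N+1)$ listed cells. The root is listed, and so is the parent of every listed cell.

For a prime $\pi\ge5$, let $\Sigma_\pi$ consist of the permutations whose listed indices are distinct modulo $\pi$ on each level. For a given $\sigma$, the relevant differences of indices have at most $J(J+1)K^2$ prime divisors in total. Thus the sets $\Sigma_\pi$ for the first $J(J+1)K^2+1$ such primes cover all permutations. By Lemma 2.1, we may fix one $\pi$ from now on.

For $\sigma\in\Sigma_\pi$, store the listed cells in a table. *Slot* $(j,\rho)$ holds the listed cell of level $j$ whose index is $\rho$ modulo $\pi$, if there is one. An empty slot holds the cell of index zero as a placeholder, and its signatures take a special value that matches no cell. For each slot, the system has registers for its occupancy, index bits, weight, last digit, and signatures.

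For $j\ge1$ and a digit $d$, let the bit register $\gamma_{j,\rho,d}$ indicate that slots $(j,\rho)$ and $(j-1,4\rho+d)$ are both occupied, and that the second holds child $d$ of the first. Two facts hold on $\Sigma_\pi$.

**(T1)** If slot $(j,\rho)$ is occupied by $B$ and $\gamma_{j,\rho,d}=0$, then $B^d$ is not listed.

**(T2)** If slot $(j-1,4\rho+d)$ is occupied by a cell with last digit $d$, then $\gamma_{j,\rho,d}=1$.

The first is immediate. For the second, the parent is listed, and its index is $\rho$ modulo $\pi$ because $\pi$ is odd.

**Definition 4.1.** Fix a level $j$, a residue $\rho$, a seed $r$, and a signature value $v$. Consider all cells $C$ of level $j$ with index $\rho$ modulo $\pi$ and $\operatorname{sig}_r(C)=v$. The *cut function* $F_{j,\rho,r,v}$ is obtained by replacing $G$ with its chord on $5C$ for each such cell. The family $\mathcal F$ consists of $G$ and all cut functions.

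Since $\pi\ge5$, the intervals being cut have disjoint interiors.

**Lemma 4.1.** *Each $F\in\mathcal F$ is concave and nondecreasing, and its values at the integers of the root have a circuit of size $s^{O(1)}$. For every cell $C$, of length $\ell$,*

$$\ell\operatorname{osc}_F(C)\le\omega(C). \tag{7}$$

*If $5C$ is one of the intervals cut by $F$, then*

$$G(t)-F(t)\ge\omega(C)/5\qquad\forall t\in C. \tag{8}$$

**Proof.** Replacing disjoint arcs by chords preserves concavity and monotonicity. To evaluate $F(t)$, we inspect the boundedly many cells of level $j$ near $t$. The residues involved have $O(s)$ bits, because $N\le W$.

Inequality (7) is clear for $G$. Let $F$ be cut at level $j$. On a cell of level at most $j$, it is either affine or equal to $G$. If $C$ has a higher level, any cut interval that meets its interior extends at most $4\cdot4^j\le\ell$ beyond it. The slopes of $F$ on $C$ therefore lie in the range of the slopes of $G$ on $3C$. This proves (7).

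For (8), write $5C=[\alpha,\beta]$. A unit drop of slope at $x\in(\alpha,\beta)$ contributes

$$\frac{(\min\{t,x\}-\alpha)(\beta-\max\{t,x\})}{5\ell}$$

to the height of $G$ above its chord at $t$. For $t\in C$ and $x\in3C$, this is at least $2\ell/5$. Finally, $\omega(C)\le2\ell\operatorname{osc}_G(3C)$, because the slopes of $G$ are integers. □

We now complete the system. Add the interval $I_0=[W,4^J]$, whose index never belongs to $S$. Fix $F\in\mathcal F$. Let $\theta^+(B)$, $\theta^-(B)$, and $\bar\theta(B)$ be the largest, smallest, and mean slopes of $F$ on a cell $B$. For each stored cell and each child of one, introduce

$$y_i(B)=|I_i\cap B|,\qquad z_i(B)=\int_{I_i\cap B}\big(\bar\theta(B)-F'(t)\big)\,dt,\qquad i=0,\ldots,N.$$

With $\ell$ the length of $B$, we record

$$\sum_iy_i(B)=\ell,\qquad\sum_iz_i(B)=0,\qquad \pm z_i(B)\le y_i(B)\,\omega(B)/\ell. \tag{9}$$

For each stored cell $B$ of positive level, we also record

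$$y_i(B)=\sum_ey_i(B^e),\qquad z_i(B)=\sum_e\Big(z_i(B^e)+y_i(B^e)\big(\bar\theta(B)-\bar\theta(B^e)\big)\Big), \tag{10}$$

$$y_i(B^e)\big(\bar\theta(B^e)-\theta^+(B^e)\big)\le z_i(B^e)\le y_i(B^e)\big(\bar\theta(B^e)-\theta^-(B^e)\big). \tag{11}$$

Each difference of slopes in (10) and (11) is a function $\varphi(B)$ of the index of $B$. It is a multiple of $1/(5\cdot16^J)$, and $|\varphi(B)|\le\omega(B)/\ell$ by (7). We enter it through the binary expansions of its positive and negative parts in this unit:

$$\varphi(B)=\sum_k\beta_kT_k(B). \tag{12}$$

Here each $T_k$ is a one-output circuit of size $s^{O(1)}$. We record that $T_k(B)=0$ whenever $|\beta_k|>\omega(B)/\ell$.

In every slot, we make the enlargement of Corollary 3.1 for these circuits. We also make it for the circuits that test whether the parent, or a given child, has a given signature. Last, we record the following facts.

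- We have $z_i(B)=0$ at level zero. We also have $z_i(B^d)=0$ in the situation of (T1), because an unlisted cell lies in a single $I_i$.
- When $\gamma_{j,\rho,d}=1$, the variables, weights, signatures, and test outputs of the two slots agree with their being parent and child. We record (T2) as well.
- Slot $(J,0)$ holds the root. There $y_i=w_i$ and $z_i=w_i\bar\theta-q_i^F$ for $i\in[N]$. Also, $q^G([N])=G(W)$.
- If slot $(j,\rho)$ does not have $\operatorname{sig}_r=v$, then $F=F_{j,\rho,r,v}$ cuts around no listed cell, so it agrees with $G$ at every breakpoint. With $B$ the content of that slot, this gives

$$[\operatorname{sig}_r(B)\ne v]\,(q_i^F-q_i^G)=0,\qquad[\operatorname{sig}_r(B)\ne v]\,F(0)=0. \tag{13}$$

None of this depends on $S$. The system can be written down in time $(Ns)^{O(1)}$ in the semidefinite mode, and in time $N^{O(1)}s^{O(\log s)}$ in the linear mode.

### 4.2. A Certificate with Error

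Fix $S\subseteq[N]$, and put $\tau=w(S)$. Let $C_j$ be the cell of level $j$ that contains $[\tau,\tau+1]$, and let $\rho_j$ be its index modulo $\pi$. Let $B_j$ be the content of slot $(j,\rho_j)$. Thus $C_j$ is a constant, whereas $B_j$ depends on $\sigma$. Define

$$\omega_j=\omega(C_j),\qquad\chi_j=\mathbb E_r[\operatorname{sig}_r(B_j)=\operatorname{sig}_r(C_j)],\qquad E=\sum_{j=0}^J\omega_j(1-\chi_j).$$

The polynomial $\chi_j$ is the polynomial $\chi$ for the two indices, multiplied by the indicator that the slot is occupied and that the weights and last digits agree. Multiplying Corollary 3.1 by this indicator gives

$$\chi_j\,[T(B_j)\ne T(C_j)]\preceq\eta(1-\chi_j) \tag{14}$$

for every circuit $T$ included above. For $F\in\mathcal F$, let

$$\Lambda_F=F(\tau)-F(0)-q^F(S).$$

Our goal is $\Lambda_G\succeq0$.

**Lemma 4.2.** *For every $F\in\mathcal F$, we have $\Lambda_F+34\eta E\succeq0$.*

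**Proof.** Put $\theta=F(\tau+1)-F(\tau)$ and
$$D(t)=F(\tau)+\theta(t-\tau)-F(t)\ge0.$$
Let $C=[\underline C,\overline C]$ be a fixed cell, and let $B$ be a stored cell, or a child of one, on the same level. Define

$$t_i(C,B)=y_i(B)\big(\theta-\bar\theta(C)\big)+z_i(B),\qquad R(C,B)=D(\underline C)+\sum_{i\in S}t_i(C,B).$$

When $B=C$, the term $t_i$ is the integral of $\theta-F'$ over $I_i\cap C$. For any $B$, (9) gives

$$\sum_{i=0}^Nt_i(C,B)=D(\overline C)-D(\underline C). \tag{15}$$

Write $R_j=R(C_j,B_j)$. At the root, $\chi_J=1$ and $R_J=\Lambda_F$, since $w(S)=\tau$. At level zero, $R_0=0$. It therefore suffices to prove, for $1\le j\le J$, that

$$\chi_jR_j-\chi_{j-1}R_{j-1}\succeq-31\eta\,\omega_j(1-\chi_j)-3\eta\,\omega_{j-1}(1-\chi_{j-1}). \tag{16}$$

Write $C=C_j$, $B=B_j$, and $\ell=4^j$. Let $d$ be the digit with $C_{j-1}=C^d$.

*Step 1: Exchanging slopes.* Call a polynomial an *exchange term* if it has the form $\pm y\,(\varphi(B)-\varphi(C))$, where $0\preceq y\preceq\ell$ and $\varphi$ is as in (12).

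After multiplication by $\chi_j$, both cells have weight $\omega_j$. Only the bits with $|\beta_k|\le\omega_j/\ell$ then remain, and their coefficients satisfy $\sum|\beta_k|\le4\omega_j/\ell$. By (14), every exchange term $Z$ satisfies

$$\chi_jZ\succeq-4\eta\,\omega_j(1-\chi_j). \tag{17}$$

*Step 2: Discarding three children.* By (10), the sum $\sum_{i\in S}t_i(C,B)$ equals $\sum_e\sum_{i\in S}t_i(C^e,B^e)$ plus four exchange terms. Apply (15) to each child $e<d$. Up to those four terms, we obtain

$$R(C,B)=R(C^d,B^d)+\sum_{e>d}\sum_{i\in S}t_i(C^e,B^e)-\sum_{e<d}\sum_{i\notin S}t_i(C^e,B^e),$$

where the last sum includes $i=0$.

For $e>d$, concavity gives $\theta\ge\theta^+(C^e)$. With $\varphi(B)=\bar\theta(B^e)-\theta^+(B^e)$, the lower bound in (11) yields

$$t_i(C^e,B^e)\succeq y_i(B^e)\big(\varphi(B)-\varphi(C)\big).$$

For $e<d$, we have $\theta\le\theta^-(C^e)$. With $\varphi(B)=\bar\theta(B^e)-\theta^-(B^e)$, the upper bound yields

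$$-t_i(C^e,B^e)\succeq-y_i(B^e)\big(\varphi(B)-\varphi(C)\big).$$

Summing over $i$ produces three more exchange terms. By (17),

$$\chi_jR_j\succeq\chi_jR(C^d,B^d)-28\eta\,\omega_j(1-\chi_j). \tag{18}$$

*Step 3: Moving to the next slot.* Write $\gamma=\gamma_{j,\rho_j,d}$. After multiplication by $\chi_j(1-\gamma)$, all $z_i(B^d)$ vanish by (T1). The polynomial $R(C^d,B^d)$ then reduces to

$$\frac4\ell\Big(D(\underline{C^d})\sum_{i\notin S}y_i(B^d)+D(\overline{C^d})\sum_{i\in S}y_i(B^d)\Big)\succeq0.$$

Hence

$$\chi_jR(C^d,B^d)\succeq\gamma\chi_jR_{j-1}. \tag{19}$$

By (T2), $\chi_{j-1}=\gamma\chi_{j-1}$. Therefore

$$\gamma\chi_j-\chi_{j-1}=P-P',\qquad P=\gamma\chi_j(1-\chi_{j-1}),\qquad P'=\gamma\chi_{j-1}(1-\chi_j).$$

When $\gamma=1$, a mismatch at level $j-1$ means that a test of the child's signature distinguishes $B_j$ from $C_j$. Likewise, a mismatch at level $j$ means that a test of the parent's signature distinguishes $B_{j-1}$ from $C_{j-1}$. Averaging (14) over these tests gives

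$$P\preceq\eta(1-\chi_j),\qquad P'\preceq\eta(1-\chi_{j-1}).$$

By (7), both $D(\underline{C_{j-1}})$ and $4^{j-1}|\theta-\bar\theta(C_{j-1})|$ are at most $\omega_{j-1}$. Together with (9), this gives

$$\pm R_{j-1}\preceq2\omega_{j-1}+\omega(B_{j-1}).$$

In the presence of the factor $P$, both weights on the right are at most $\omega_j$. In the presence of $P'$, both equal $\omega_{j-1}$. Consequently,

$$(\gamma\chi_j-\chi_{j-1})R_{j-1}\succeq-3\eta\,\omega_j(1-\chi_j)-3\eta\,\omega_{j-1}(1-\chi_{j-1}).$$

Adding this to (18) and (19) proves (16). □

### 4.3. Removing the Error

The error $E$ is charged only to mismatches. A mismatch shows that there is no breakpoint near $\tau$. We can then lower $G$ near $\tau$ without changing the vertex $\mathbf q^G(\sigma)$, and the height that is cut off pays for the error.

**Theorem 4.1.** *Under Assumption 2.1, suppose that $G$ is given by a circuit of size $s$. Then $\mathcal Q$ and $\{(X,\beta):\mu_g(X)\le\beta\}$ have*

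1. *exact semidefinite formulations of size $(Ns)^{O(1)}$;*
2. *exact linear formulations of size $N^{O(1)}s^{O(\log s)}$.*

*The formulations have rational coefficients and can be constructed within the same time bounds. The implied constants are absolute.*

**Proof.** Fix $\pi$ and $S$ as above. For a level $j$ and a seed $r$, put

$$v=\operatorname{sig}_r(C_j),\qquad F=F_{j,\rho_j,r,v},\qquad m=[\operatorname{sig}_r(B_j)\ne v].$$

By (13), $m\Lambda_G=m\big(\Lambda_F+G(\tau)-F(\tau)\big)$. Hence

$$\Lambda_G+34\eta E=(1-m)(\Lambda_G+34\eta E)+m(\Lambda_F+34\eta E)+m\big(G(\tau)-F(\tau)\big).$$

Lemma 4.2 certifies the first two terms on the right. Since $F$ cuts $5C_j$, inequality (8) applies to the third. Thus

$$\Lambda_G+34\eta E\succeq m\,\omega_j/5.$$

Average over $r$, and then over $j=0,\ldots,J$:

$$\Lambda_G+34\eta E\succeq\frac{E}{5(J+1)}=34\eta E.$$

We conclude that $\Lambda_G\succeq0$, which is (3). Lemma 2.1 completes the proof. □

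Applying $\mathbf A$ to the formulation of $\mathcal Q$ gives the uncertainty set. Substituting $X=\mathbf A'\mathbf x$ and $\beta=-b$ in the other formulation gives an exact robust counterpart of (1).

## 5. Formulation Size and the Cost of Evaluating Risk

### 5.1. From Formulations to Circuits

For $2^k\le W<2^{k+1}$, call
$$(1,2,\ldots,2^{k-1},\,W-2^k+1)$$
the *binary weights*. Every integer in $[0,W]$ is a subset sum of these weights, and a suitable subset is easy to compute.

**Theorem 5.1.** *Under Assumption 2.1, let $W,G(W)\le2^L$. Suppose that, for the binary weights, $\mathcal Q$ has a semidefinite formulation of size $m$ with arbitrary real coefficients. Then $G$ has a circuit of size $(m+L)^{O(1)}$.*

**Proof.** Write $f(S)=G(w(S))$, and note that $N\le L+1$. By the factorization theorem of Gouveia et al. (2013), a semidefinite formulation of size $m$ of a polytope factors the slacks of its valid inequalities at its vertices through positive semidefinite matrices of order at most $m+1$. Thus

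$$f(S)-q^G(\sigma)(S)=\langle M_S,Y_\sigma\rangle.$$

Restrict to the range of the average of the $Y_\sigma$, and apply a congruence that makes this average the identity. Then $\operatorname{tr}M_S\le2^L$, and the eigenvalues of each $Y_\sigma$ lie in $[0,N!]$.

Among the vectors $(f(S),\mathbf 1_S,M_S)$, choose a basis of their span with maximum volume. Let it be indexed by $S_1,\ldots,S_h$, where $h\le(m+1)^2+N+1$. By Cramer's rule, every vector in the family has coefficients in $[-1,1]$ in this basis. Put

$$\Phi(\mathbf q,Y)=\sum_{i=1}^h\big|f(S_i)-q(S_i)-\langle M_{S_i},Y\rangle\big|.$$

For positive semidefinite $Y$, we obtain
$$f(S)-q(S)\ge\langle M_S,Y\rangle-\Phi(\mathbf q,Y)\ge-\Phi(\mathbf q,Y).$$
Equality holds at $(\mathbf q^G(\sigma),Y_\sigma)$ when $\sigma$ places $S$ first. Therefore

$$f(S)=\max\{q(S)-\Phi(\mathbf q,Y):\ \mathbf q\in[0,2^L]^N,\ \text{the eigenvalues of }Y\text{ lie in }[0,N!]\}.$$

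Rounding the matrices $M_{S_i}$ to polynomially many bits changes this value by at most $1/10$. The rounded problem maximizes an explicit concave function over an explicit convex body. The ellipsoid method solves it to within $1/10$ in polynomial time (Grötschel et al. 1988), and the nearest integer is $f(S)$.

Hard-wire the rounded data into this algorithm, and precede it by the computation of a subset with the required sum. This gives the circuit. □

**Corollary 5.1.** *For a sequence of functions $G_L$ as in Assumption 2.1, with $W,G_L(W)\le2^L$, the following are equivalent.*

1. *The functions $G_L$ have circuits of size $L^{O(1)}$.*
2. *For all weights summing to $W$, the sets $\mathcal Q$ have semidefinite formulations of size $(NL)^{O(1)}$.*
3. *For the binary weights, the sets $\mathcal Q$ have semidefinite formulations of size $L^{O(1)}$.*

**Proof.** Theorem 4.1 shows that 1 implies 2, and 2 clearly implies 3. Theorem 5.1 shows that 3 implies 1. □

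In particular, a superpolynomial lower bound on semidefinite formulations for any explicit sequence of this kind would be a superpolynomial circuit lower bound.

### 5.2. Real-Valued Distortions

**Corollary 5.2.** *Let $g$ be a concave distortion that can be evaluated at a rational $t$, to within $2^{-k}$, in time polynomial in $k$ and the length of $t$. Given probabilities $w_i/W$ and $0<\epsilon<1$, one can construct the semidefinite formulations of Theorem 4.1 for a concave distortion $\tilde g$ such that*

$$|\mu_g(X)-\mu_{\tilde g}(X)|\le\epsilon\,\big(\max_iX_i-\min_iX_i\big)\qquad\forall X.$$

*The size and the construction time are polynomial in $N$, $\log W$, and $\log(1/\epsilon)$.*

**Proof.** Let $M=\lceil(2W^2+1)/\epsilon\rceil$. The evaluation algorithm gives a polynomial-size circuit for integers $H(t)$ within one of $Mg(t/W)$, with $H(0)=0$ and $H(W)=M$. Set

$$G(t)=H(t)+2t(2W-t).$$

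The added term has second differences $-4$ and first differences at least $2$. These absorb the rounding errors, so $G$ is concave and nondecreasing. Moreover, $G(W)=M+2W^2$ and

$$|G(t)-G(W)g(t/W)|\le2W^2+1.$$

Hence $\tilde g(t/W)=G(t)/G(W)$ is within $\epsilon$ of $g$ on the grid. By (2) and summation by parts,

$$\mu_g(X)=-\max_iX_i+\int_{\min_iX_i}^{\max_iX_i}g(\mathbb P\{X\le t\})\,dt,$$

and the same holds for $\tilde g$. This gives the stated error. Now apply Theorem 4.1. □

### 5.3. The Role of the Two Axioms

Bertsimas and Brown single out distortion risk measures among coherent ones by two axioms, law invariance and comonotonicity. Law invariance alone does not turn efficient evaluation into a small formulation.

**Proposition 5.1.** *For even $m$, there is a law-invariant coherent risk measure on $N=m(m-1)+1$ equally likely scenarios that can be evaluated in polynomial time, and whose generating polytope has a face affinely isomorphic to the perfect matching polytope of $K_m$.*

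**Proof.** For the incidence vector $\mathbf z$ of a perfect matching, let $(\beta_1,\ldots,\beta_{N-1})=(\mathbf z,\mathbf 1-\mathbf z)$ and $\beta_0=\beta_N=0$. Put

$$c_k=2k(2N-k)+\beta_k,\qquad q_k(\mathbf z)=(c_k-c_{k-1})/c_N.$$

Then $\mathbf q(\mathbf z)$ is a strictly decreasing probability vector, and it is an injective affine function of $\mathbf z$. Let the generating polytope be the convex hull of all coordinate permutations of these vectors. The resulting risk measure is coherent and law invariant. It is evaluated by sorting and then solving one weighted matching problem.

The functional $\sum_k(N-k)q_k$ has the same value at every $\mathbf q(\mathbf z)$, and a strictly smaller value at every other ordering. It therefore exposes the required face. □

These polytopes need linear formulations of size $2^{\Omega(\sqrt N)}$ (Rothvoss 2017), and a recent preprint extends the matching bound to semidefinite formulations (OpenAI 2026). As for comonotonicity alone, a normalized matroid rank function defines a comonotonic coherent risk measure. The preprint arXiv:2612.35578 gives matroids with polynomial-time oracles whose polytopes need nearly exponential semidefinite formulations.

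## 6. Conclusions

For rational probabilities and rational-valued concave distortions, efficient evaluation characterizes the existence of small exact semidefinite descriptions of the induced uncertainty sets. Replicating scenarios is unnecessary, and the shape of the distortion matters only through the cost of computing it. Three questions remain.

1. *Linear formulations of polynomial size.* Our linear bound is quasi-polynomial. Semidefinite constraints are used only in Lemma 3.1, so a polynomial linear version of that lemma would close the gap.

2. *Size in practice.* The exponents in Theorem 4.1 are large, and we do not propose the construction as a practical solver input. It would be useful to know how far they can be reduced.

3. *Several reference distributions.* Our argument follows a single number $w(S)$ through a hierarchy of intervals. We do not know whether it extends to submodular functions of a fixed number of weighted sums.
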